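# Strong learning from strings and forbidden word orders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which classes of dependency structures can be recovered from a distribution over strings. A structure of bounded valency is drawn from an arbitrary unknown distribution, and each word is drawn from a finite vocabulary according to the word it depends on. For a class closed under the deletion of words, some lexicon makes the distribution over structures identifiable if and only if the class avoids a permutation pattern. In that case almost every lexicon on a large enough vocabulary does so, for all sentence lengths at once. This gives consistent strong learning algorithms for lexicalised probabilistic multiple context-free grammars of every dimension and rank, well-nested or not, and however ambiguous. The main step is a combinatorial theorem: in any nonempty set of permutations avoiding a fixed pattern, some member is singled out by a colouring with a bounded number of colours.

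## 1 Introduction

A learner is exposed to strings, but has to acquire the structures behind them. Many restrictions on these structures have been proposed, among them projectivity, well-nestedness and bounds on discontinuity (Kuhlmann, 2013; Gómez-Rodríguez and Alemany-Puig, 2026). It is natural to ask which restrictions are needed for learning to be possible at all.

Building on Clark and Fijalkow (2020), Clark (2021) gave a *strong* learning algorithm, one that recovers the structures as well as the strings, for a class of probabilistic multiple context-free grammars (MCFGs; Seki et al., 1991). He identified the central obstacle. Once a word can occur several times in a sentence, the string no longer shows which occurrences belong together. For well-nested grammars of dimension 2, in which special pairs of words anchor the discontinuous nonterminals, he showed that the occurrences match like brackets. He took this as some support for well-nestedness, left open whether the approach extends further, and noted that natural languages lack such anchors.

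Here we locate the exact boundary in a model without anchors. We use the familiar bilexical model, in which the choice of a word depends on its head (Paskin, 2001). Hsu et al. (2012) studied its identifiability when the tree is uniformly distributed over the projective trees. We allow any distribution on a given class of structures of bounded valency, and ask whether the strings determine it. If the class avoids even one permutation pattern, they do, for almost every lexicon on a sufficiently large finite vocabulary. If the class is closed under deleting words and contains every pattern, they do not, for any lexicon (theorem 2). Every lexicalised MCFG falls on the positive side. We obtain consistent estimators when the lexicon is known and the syntactic categories are hidden, and also, for a simpler form of lexicon and under a condition on two-word sentences, when the lexicon must itself be learned (theorem 3).

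The difficulty is that the vocabulary is fixed while the sentences are unbounded. Marcus and Tardos (2004) showed that only exponentially many permutations avoid a given pattern, so there are enough strings to go round. But this does not prevent two different mixtures of structures from generating the same distribution. What we need is linear independence, and we prove that the permutations of $n$ points avoiding a fixed pattern act linearly independently on $(\mathbb R^d)^{\otimes n}$, with $d$ independent of $n$. This is classical for monotone patterns (see Baik and Rains, 2001). To our knowledge the general case is new.

Our results concern what is learnable in principle. The vocabulary bound is very large, and we make no claim of efficiency. Since we exclude a null set of lexicons, the results also do not contain those of Clark (2021).

## 2 Definitions

We write $[n]$ for $\{1,\dots,n\}$. We fix a finite vocabulary $\Sigma$ and a finite set $\Lambda$ of labels, which play the role of syntactic categories.

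### 2.1 Structures and patterns

**Definition 1.** A *structure* $T$ of length $n$ consists of a labelling $\lambda:[n]\to\Lambda$ and a head function $h:[n]\to\{0,\dots,n\}$ without cycles. Position $i$ is a *root* if $h(i)=0$, and otherwise is a *dependent* of $h(i)$. A *tree* is a structure with one root. The *valency* of $T$ is the largest number of dependents of any position.

For a class $\mathcal C$ of structures, $\mathcal C_n$ is the set of members of length $n$. If $n\ge2$, we may *delete* a position that has at most one dependent, and that dependent then takes over its head. A class is *closed* if it is preserved by this operation.

Let $M$ be a set of pairs of integers, thought of as rows and columns. It *contains* a permutation $\tau$ of $[k]$, called a *pattern*, if it has elements $(i_1,j_1),\dots,(i_k,j_k)$ such that $i_1<\dots<i_k$ and $j_1,\dots,j_k$ are distinct and in the same relative order as $\tau(1),\dots,\tau(k)$. Otherwise it *avoids* $\tau$. We apply these terms to a permutation $\pi$ through the pairs $(i,\pi(i))$, and to a structure through the pairs $(i,h(i))$ with $h(i)\ne0$. A class *avoids a pattern* if there is one $\tau$ that all its members avoid.

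Cutting the rows into $p$ intervals and the columns into $q$ intervals gives $pq$ *cells*. We call $M$ *$c$-sparse* if it always meets at most $c(p+q)$ of them.

We use the following theorem of Marcus and Tardos (2004). For each $k$ there is an integer $c_k$ such that every subset of $[n]^2$ that avoids some pattern of length $k$ has at most $c_kn$ elements. Fox (2013) showed that we may take $c_k=2^{O(k)}$. The set of cells met by $M$ avoids every pattern that $M$ avoids. So if $M$ avoids a pattern of length $k$, it is $c_k$-sparse.

### 2.2 Lexicons

A *lexicon* $\theta$ gives a probability distribution $\theta_A(\cdot\mid a)$ on $\Sigma$ for each $A\in\Lambda$ and each $a\in\Sigma\cup\{\top\}$. Putting $w_0=\top$, a structure $T$ of length $n$ generates $w\in\Sigma^n$ with probability

$$\mathbb P_\theta(w\mid T)=\prod_{i=1}^n\theta_{\lambda(i)}(w_i\mid w_{h(i)}).\tag{1}$$

A distribution $\mu$ over structures then defines the stochastic language $\sum_T\mu(T)\mathbb P_\theta(\cdot\mid T)$. Only $w$ is observed. The lexicons form a product of simplices, and "almost every" refers to Lebesgue measure on this set.

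**Definition 2.** A lexicon *separates* $\mathcal C$ if distinct distributions on $\mathcal C$ define distinct stochastic languages.

This holds if and only if, for each $n$, the vectors $\mathbb P_\theta(\cdot\mid T)$ with $T\in\mathcal C_n$ are linearly independent. Independence is clearly sufficient. Conversely, each of these vectors sums to one, so the coefficients of a linear relation sum to zero. Its positive and negative parts, once normalised, are two distributions with disjoint supports and the same stochastic language.

### 2.3 Grammars

In a *lexicalised* MCFG each nonterminal has a dimension, and the start symbol has dimension 1. A production of rank $m$ has the form $A\to f(B_1,\dots,B_m)$, where $f$ is a tuple of $\dim(A)$ nonempty strings. Together these strings consist of exactly one label from $\Lambda$ and one occurrence of each variable $x_{i,j}$, which stands for the $j$th component of $B_i$. As usual, $x_{i,j}$ precedes $x_{i,j+1}$, and $x_{i,1}$ precedes $x_{i+1,1}$.

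In a probabilistic grammar, the productions of each nonterminal have positive probabilities summing to one. We assume that derivations terminate with probability one and that every production occurs in some complete derivation.

Each production in a derivation contributes one position of the string, so the derivation defines a tree in the sense of definition 1 (Kuhlmann, 2013). A probabilistic grammar therefore defines a distribution $\mu$ on trees. Combining it with a lexicon gives an ordinary probabilistic MCFG over $\Sigma$, whose nonterminals are annotated with the governing word.

The *spans* of a position are the maximal intervals in the set consisting of it and its descendants. Let $\mathcal D^{q,r}$ be the class of trees of valency at most $r$ in which every position has at most $q$ spans. A grammar of dimension at most $q$ and rank at most $r$ generates only trees in $\mathcal D^{q,r}$.

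To speak of recovering the grammar itself, we need its derivations to be determined by their trees. Call a grammar *transparent* if $\Lambda$ is its set of nonterminals, the label in each production is its left hand side, and no component of any $f$ contains a factor $x_{i,j}x_{i,j+1}$. By induction from the root, the last condition makes the components of each subderivation equal to its spans. The production used at each position can then be read off the tree. Transparency places no limit on the ambiguity of strings.

## 3 The problem

Unrestricted scrambling is known to lie beyond the derivational power of MCFGs (Becker et al., 1992). It also makes structure unrecoverable.

**Example 1.** Use a single label. Let positions $m+1,\dots,2m$ be verbs, each depending on the next and the last being the root. For a permutation $\tau$ of $[m]$, let $T_\tau$ attach the noun at position $i\le m$ to the verb at position $m+\tau(i)$. The factors in eq. (1) for the verbs do not depend on $\tau$, so

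$$\sum_\tau\operatorname{sgn}(\tau)\,\mathbb P_\theta(w\mid T_\tau)=C(w)\det\big[\theta(w_i\mid w_{m+j})\big]_{i,j\in[m]}.$$

If $m>|\Sigma|$, two of the verbs are the same word and the determinant vanishes. A speaker who chooses uniformly among the even permutations and one who chooses among the odd permutations have no structure in common, yet they produce the same stochastic language.

**Example 2.** Extend the chain of verbs in example 1 by $m!$ further positions, and take the union over all $m$. This class has at most $n$ trees of length $n$, and no lexicon separates it. So a bound on the number of structures is not enough for separation.

For closed classes, such a bound does have a structural consequence.

**Lemma 1.** *If $\mathcal C$ is closed and there is a $K$ with $|\mathcal C_n|\le K^n$ for all $n$, then $\mathcal C$ avoids a pattern.*

*Proof.* Suppose $T\in\mathcal C$ contains a pattern of length $m$. Mark the at most $2m$ positions involved, and delete unmarked positions for as long as possible. The pattern survives. Every leaf is now marked, and every unmarked position has at least two dependents, so there are fewer unmarked positions than leaves. The length is therefore less than $4m$.

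A structure of this length contains at most $2^{4m}$ patterns. So if every pattern occurs in $\mathcal C$, there are at least $m!/16^m$ members of length less than $4m$. For large $m$ this contradicts the bound. □

**Lemma 2.** *For all $q$ and $r$, the class $\mathcal D^{q,r}$ avoids a pattern.*

*Proof.* Deletion increases neither valency nor the number of spans, so the class is closed. At each position of a tree, write the function $f$ that builds its spans from its own label and the spans of its dependents. There are finitely many possible functions, and listing them in preorder determines the tree. Lemma 1 now applies. □

## 4 Isolating a permutation

The following theorem takes the place of bracket matching.

**Theorem 1.** *For every integer $c\ge2$ there is a $d=2^{O(c\log c)}$ with the following property. For every $n$ and every nonempty set $F$ of $c$-sparse permutations of $[n]$, there are colourings $\alpha,\beta:[n]\to[d]$ such that exactly one $\pi\in F$ satisfies $\beta\circ\pi=\alpha$.*

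In outline, sparsity forces many pairs of points to be close together in both their rows and their columns. We choose a $\pi$ with as few such pairs as possible, and colour it so that no competitor respecting the colours can have more. A competitor must then have equally many. We join close pairs into bundles and repeat the argument with pairs of bundles. The largest bundles can be recognised from their colours, so every competitor agrees with $\pi$ on them. We remove one and continue. The work lies in making one bounded colouring serve for all these steps.

The use of sparsity to merge nearby points comes from Guillemot and Marx (2014).

### 4.1 Runs

Put $b_\ell=36c\cdot3^\ell$ for $\ell\ge0$.

**Lemma 3.** *Given $[n]=X_0\supseteq X_1\supseteq\cdots$, there are partitions $\mathcal P_{t,\ell}$ of $[n]$ into intervals, called blocks, which depend only on $X_0,\dots,X_t$ and satisfy:*

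- *(B1) $\mathcal P_{t,\ell}$ refines both $\mathcal P_{t,\ell+1}$ and $\mathcal P_{t+1,\ell}$.*
- *(B2) Each block of $\mathcal P_{t,\ell}$ contains at most $b_\ell$ elements of $X_t$.*
- *(B3) $|\mathcal P_{t,\ell}|\le1+3|X_t|/b_\ell$.*

*Proof.* Let every $\mathcal P_{-1,\ell}$ consist of singletons. At time $t$, use a single block whenever $b_\ell\ge|X_t|$, and treat the other $\ell$ in decreasing order. Start from $\mathcal P_{t-1,\ell}$, which refines $\mathcal P_{t,\ell+1}$. Repeatedly merge the leftmost two adjacent blocks that lie in one block of $\mathcal P_{t,\ell+1}$ and together contain at most $b_\ell$ elements of $X_t$. This gives (B1) and (B2).

At the end, there are $|\mathcal P_{t,\ell}|-|\mathcal P_{t,\ell+1}|$ adjacent pairs lying in a common block of $\mathcal P_{t,\ell+1}$. Each such pair contains more than $b_\ell$ elements of $X_t$, and each element lies in at most two pairs. So the difference is at most $2|X_t|/b_\ell$, and summing over the levels from $\ell$ upwards gives (B3). □

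Functions act on tuples coordinatewise, and $xy$ is the concatenation of the tuples $x$ and $y$. Let $\pi$ be a permutation and let $[n]=R_0\supseteq R_1\supseteq\cdots$ be sets of rows. Lemma 3 gives *row blocks* when applied to the sets $R_t$, and *column blocks* when applied to the sets $\pi(R_t)$. A tuple $z$ of rows is *row-close* at $(t,\ell)$ if its entries lie in one row block at $(t,\ell)$. It is *column-close* if the entries of $\pi(z)$ lie in one column block, and *close* if both hold. By (B1), each of these properties persists when $t$ or $\ell$ increases.

**Definition 3.** A *run* for $\pi$ starts with $R_0=[n]$ and proceeds through stages $t=0,1,\dots$ until $R_t$ is empty. Stage $t$ specifies families $O_{t,0},\dots,O_{t,n}$ in turn. The family $O_{t,\ell}$ consists of pairwise disjoint tuples, called *bundles*, each of $2^\ell$ distinct elements of $R_t$. We require:

- (R1) $O_{t,0}=R_t$. Each member of $O_{t,\ell+1}$ has the form $xy$ with $x,y\in O_{t,\ell}$, and is close at $(t,\ell)$.
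- (R2) If $t>0$, each member of $O_{t-1,\ell}$ whose entries lie in $R_t$ belongs to $O_{t,\ell}$.
- (R3) $|O_{t,\ell}|-2|O_{t,\ell+1}|\le2c\,(1+3|R_t|/b_\ell)$.
- (R4) $R_{t+1}$ is obtained from $R_t$ by removing the entries of one bundle $p_t\in O_{t,L_t}$, where $L_t$ is the largest level with $O_{t,L_t}$ nonempty.

Let $e_{t,\ell}$ be the number of tuples $xy$, with $x,y$ distinct members of $O_{t,\ell}$, that are close at $(t,\ell)$. The *score* of the run is the sequence $e_{0,0},\dots,e_{0,n},e_{1,0},\dots$, padded with zeros. Scores are ordered lexicographically.

Note that $O_{t,n}$ is always empty, since $2^n>n$.

**Lemma 4.** *If $\pi$ is $c$-sparse, any sequence of choices up to some $O_{t,\ell}$ that has so far obeyed (R1)–(R4) can be completed to a run. In particular, $\pi$ has a run.*

*Proof.* It is enough to construct $O_{t,\ell+1}$ when $\ell<n$. Begin with the members of $O_{t-1,\ell+1}$, if any, that lie in $R_t$. They satisfy (R1), by (R2) at level $\ell$ and (B1). Then add close pairs $xy$ of unused members of $O_{t,\ell}$ for as long as possible.

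Each member of $O_{t,\ell}$ is itself close at $(t,\ell)$, so it lies in a single cell formed by a row block and a column block. The members left unused lie in different cells. Sparsity and (B3) now give (R3). □

**Lemma 5.** *In every stage of a run there is just one row block and one column block at $(t,L_t)$.*

*Proof.* Write $m=|R_t|$ and $L=L_t$. By (R3),

$$m=\sum_{\ell=0}^{L}2^\ell\big(|O_{t,\ell}|-2|O_{t,\ell+1}|\big)\le4c\,2^L+6cm\sum_{\ell\ge0}\frac{2^\ell}{b_\ell}=4c\,2^L+\frac m2.$$

Hence $3m\le24c\,2^L<b_L$, and (B3) applies. □

### 4.2 Colours

Fix a $c$-sparse $\pi$ and a run for it, and let $O_\ell=\bigcup_tO_{t,\ell}$. For $\ell\le L_t$ the bundle $p_t$ is made up of members of $O_{t,\ell}$, so each member of that family is either inside $p_t$ or disjoint from it. By (R2), a bundle $x$ therefore stays in its family from its first appearance until a stage $\delta(x)$, at the end of which all its entries are removed. It follows that the members of $O_\ell$ are pairwise disjoint.

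A competitor may send the rows of one bundle to the columns of another, so we keep separate track of when the rows and the columns of a bundle become available. By induction on $\ell$, we define times $t_R(x)$ and $t_C(x)$ for $x\in O_\ell$, whose maximum is the stage at which $x$ first appears. Both are 0 when $\ell=0$.

For distinct $x,y\in O_\ell$, let $\rho(xy)$ be the least $t$ such that

$$\max(t_R(x),t_R(y))\le t\le\min(\delta(x),\delta(y))$$

and $xy$ is row-close at $(t,\ell)$. If there is none, put $\rho(xy)=\infty$. Define $\gamma(xy)$ in the same way from $t_C$ and column-closeness. Call $x$ and $y$ *neighbours* if at least one of these two times is finite. In that case $xy$ is *row-first* if $\rho(xy)\le\gamma(xy)$, and *column-first* otherwise.

If $z=xy\in O_{\ell+1}$ first appears at stage $s$, then $\rho(z),\gamma(z)\le s$ by (R1). We put

$$(t_R(z),t_C(z))=\begin{cases}(\rho(z),\,s)&\text{if $z$ is row-first,}\\(s,\,\gamma(z))&\text{if $z$ is column-first.}\end{cases}\tag{2}$$

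For neighbours $x,y\in O_\ell$, the *kind* of $xy$ consists of two bits: whether it is row-first, and whether it belongs to $O_{\ell+1}$.

The next lemma encodes kinds in colours. The use of vertex colours to determine edge types follows Raspaud and Sopena (1994) and Alon and Marshall (1998). The auxiliary graph is an augmentation in the manner of Nešetřil and Ossona de Mendez (2008).

**Lemma 6.** *There is a colouring $\alpha:[n]\to[d]$, with $d=2^{O(c\log c)}$ depending only on $c$, such that for every $\ell$ and all neighbours $x,y\in O_\ell$:*

1. *$\alpha(x)\ne\alpha(y)$.*
2. *If $x',y'\in O_\ell$ are neighbours and $\alpha(x'y')=\alpha(xy)$, then $x'y'$ and $xy$ have the same kind.*

*Proof.* Fix $\ell$ and write $b=b_\ell$. We locate a bundle at the point $(i,\pi(i))$, where $i$ is its first entry. For $x\in O_\ell$, let $I(x)$ be its row block at $(\delta(x),\ell)$. Let $N_R(x)$ be the set of $y\in O_\ell$ located in the rows $I(x)$ and having $\delta(y)\ge\delta(x)$. Define $N_C(x)$ likewise using columns, and let $N(x)=N_R(x)\cup N_C(x)$. Both $N_R(x)$ and $N_C(x)$ contain $x$, and each has at most $b$ elements by (B2).

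Call a neighbour $y$ of $x$ *later* if $\delta(y)\ge\delta(x)$. Then $xy$ is row-close or column-close at $(\delta(x),\ell)$, so $y\in N(x)$. Moreover, all $2^\ell$ rows of $y$, or all its columns, lie in the corresponding block of $x$. So $x$ has at most $2b/2^\ell$ later neighbours.

*An auxiliary graph.* Form a graph $H$ on $O_\ell$ by joining distinct $y$ and $z$ if

- (i) $y\in N_R(x)$ and $z\in N_C(x)$ for some $x\in O_\ell$, called a witness, or
- (ii) $z\in N(x)$ for some $x\in N(y)$.

Any two members of a set $N(x)$ are adjacent. Indeed, if $y,z\in N_R(x)$ and $\delta(y)\le\delta(z)$, then $z\in N_R(y)$ by (B1), and (ii) applies. The same holds for $N_C(x)$, and the remaining case is (i).

We bound the number of edges inside a nonempty set $X\subseteq O_\ell$. At most $4b^2|X|$ arise from (ii). At most $2b|X|$ witnesses lie in $\bigcup_{y\in X}N(y)$, and they account for at most $2b^3|X|$ edges.

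To treat the other witnesses, cut the rows at both ends of every $I(y)$ with $y\in X$. This gives at most $3|X|$ intervals. For each such interval $J$ that lies in some $I(y)$, choose $y_J\in X$ with $J\subseteq I(y_J)$ and $\delta(y_J)$ least. Suppose one of the other witnesses $x$ is located in the rows $J$, and let $y\in N_R(x)\cap X$. By (B1), $x$ is located in $I(y)$. Hence $J\subseteq I(y)$ and $\delta(y_J)\le\delta(y)$. Since $x\notin N_R(y_J)$, we also have $\delta(x)<\delta(y_J)$. Now $x$ and $y$ share a row block at stage $\delta(x)$, so they share one at stage $\delta(y_J)$, and that block is $I(y_J)$. Thus

$$N_R(x)\cap X\subseteq N_R(y_J).$$

Cut the columns in the same way and apply the same argument. It follows that all these witnesses in any one cell together account for at most $b^2$ edges inside $X$. By sparsity, they occupy at most $6c|X|$ cells.

Altogether $X$ contains at most $(4b^2+2b^3+6cb^2)|X|\le3b^3|X|$ edges. Every nonempty subgraph of $H$ therefore has a vertex of degree at most $6b^3$, and $H$ has a proper colouring $\chi$ with $7b^3$ colours.

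*Records.* The *record* of $x$ consists of $\chi(x)$ and a list giving, for each later neighbour $y$, the colour $\chi(y)$ and the kinds of $xy$ and $yx$. Neighbours are adjacent in $H$, so their records differ.

Suppose that neighbours $x,y$ have the same records, respectively, as neighbours $x',y'$. By symmetry, assume that $y$ is a later neighbour of $x$. Then $x'$ has a later neighbour $y''$ with $\chi(y'')=\chi(y)=\chi(y')$, such that $x'y''$ and $y''x'$ have the kinds of $xy$ and $yx$. Either $y'\in N(x')$ or $x'\in N(y')$. In both cases $y'$ and $y''$ are equal or adjacent, so they are equal. Thus the records of two neighbours determine their kinds.

*Storing the records.* A record at level $\ell$ can be written with a fixed number $a_\ell=O(2^{-\ell}b_\ell\log b_\ell)$ of bits. Working down from the highest level, give each bundle a *message*. This is its record, followed by the first or second half of the message of its parent, according as it is the first or second half of a bundle in $O_{\ell+1}$. A bundle has at most one parent, and if it has none we append zeros.

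With padding, the message lengths satisfy $k_\ell=a_\ell+\lceil k_{\ell+1}/2\rceil$. Hence

$$k_0\le\sum_{\ell\ge0}2^{-\ell}(a_\ell+1)=O\Big(\sum_{\ell\ge0}c\,(3/4)^\ell(\ell+\log c)\Big)=O(c\log c).$$

Let $\alpha(i)$ be the message of the level 0 bundle $i$. By induction on $\ell$, the word $\alpha(x)$ determines the message of $x\in O_\ell$, and so its record. Both claims follow. □

### 4.3 Proof of theorem 1

Among all members of $F$ and all their runs, choose $\pi$ and a run of least score. Take $\alpha$ from lemma 6 and put $\beta=\alpha\circ\pi^{-1}$. Suppose $\pi'\in F$ also satisfies $\beta\circ\pi'=\alpha$. Then $\sigma=\pi^{-1}\circ\pi'$ preserves $\alpha$. We show that $\sigma$ is the identity.

With closeness referring to the chosen run for $\pi$, define

$$\begin{aligned}
A_{t,\ell}&=\{x\in O_\ell: t_R(x)\le t\le\delta(x)\},\\
B_{t,\ell}&=\{x\in O_\ell: t_C(x)\le t\le\delta(x)\},\\
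A^*_{t,\ell}&=\{xy: x,y\in A_{t,\ell},\ x\ne y,\ xy\text{ row-close at }(t,\ell)\},\\
B^*_{t,\ell}&=\{xy: x,y\in B_{t,\ell},\ x\ne y,\ xy\text{ column-close at }(t,\ell)\}.
\end{aligned}$$

Then $A_{t,\ell}\cap B_{t,\ell}=O_{t,\ell}$ and $|A^*_{t,\ell}\cap B^*_{t,\ell}|=e_{t,\ell}$. A pair $xy$ with entries in $R_t$ belongs to $A^*_{t,\ell}$ exactly when $\rho(xy)\le t$, and to $B^*_{t,\ell}$ exactly when $\gamma(xy)\le t$. So eq. (2) gives

$$A_{t,\ell+1}\subseteq A^*_{t,\ell},\qquad B_{t,\ell+1}\subseteq B^*_{t,\ell}.\tag{3}$$

For a set $Y$ of tuples and a word $u$ of colours, write $Y[u]=\{z\in Y:\alpha(z)=u\}$. Put

$$O'_{t,\ell}=\{x\in A_{t,\ell}:\sigma(x)\in B_{t,\ell}\}.$$

We prove the following statements by induction on $(t,\ell)$ in lexicographic order.

- (a) $\sigma$ fixes every entry of $p_0,\dots,p_{t-1}$.
- (b) The families $O'$ up to $O'_{t,\ell}$, with the removals $p_0,\dots,p_{t-1}$, obey (R1)–(R4) for $\pi'$. Their score agrees with that of the chosen run before position $(t,\ell)$.
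- (c) $|O'_{t,\ell}[u]|=|O_{t,\ell}[u]|$ for every $u$.

These hold at $(0,0)$. By (a), $\sigma$ preserves each of $R_0,\dots,R_t$, so the two permutations have the same row and column blocks through stage $t$. In particular, $z$ is column-close for $\pi'$ exactly when $\sigma(z)$ is column-close for $\pi$.

*The next entry of the score.* Assume (a)–(c) at $(t,\ell)$, and drop the subscripts on $A^*$ and $B^*$. The entry of the score of $\pi'$ at this position is

$$e'=|\{z\in A^*:\sigma(z)\in B^*\}|.$$

By lemma 6, all pairs of neighbours with a given word $u$ have the same kind. If they are row-first then $B^*[u]\subseteq A^*[u]$, and otherwise $A^*[u]\subseteq B^*[u]$. So $u$ contributes exactly $\min(|A^*[u]|,|B^*[u]|)$ to $e_{t,\ell}$. It contributes at most this much to $e'$, since $\sigma$ is injective and preserves colours.

If $e'<e_{t,\ell}$, lemma 4 would give a run for $\pi'$ with a smaller score than the chosen one. Hence $e'=e_{t,\ell}$, and equality holds for each $u$ separately. That is,

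$$\begin{aligned}
\sigma^{-1}(B^*[u])&\subseteq A^*[u]&&\text{for row-first }u,\\
\sigma(A^*[u])&\subseteq B^*[u]&&\text{for column-first }u.
\end{aligned}\tag{4}$$

*The next level.* Suppose $\ell<n$. We check (c) at $(t,\ell+1)$. Both sides are zero unless $u$ is the word of a member of $O_{\ell+1}$. In that case every pair of neighbours with word $u$ belongs to $O_{\ell+1}$, by lemma 6. If $u$ is row-first, eqs. (2) and (3) give

$$A_{t,\ell+1}[u]=A^*[u]\supseteq B^*[u]\supseteq B_{t,\ell+1}[u]=O_{t,\ell+1}[u].$$

By eq. (4), $O'_{t,\ell+1}[u]=\sigma^{-1}(O_{t,\ell+1}[u])$. If $u$ is column-first, then

$$B_{t,\ell+1}[u]=B^*[u]\supseteq A^*[u]\supseteq A_{t,\ell+1}[u]=O_{t,\ell+1}[u],$$

and eq. (4) gives $O'_{t,\ell+1}[u]=O_{t,\ell+1}[u]$. This proves (c).

For (b), the members of $O'_{t,\ell+1}$ are disjoint because they belong to $O_{\ell+1}$. Condition (R1) follows from eq. (3), and (R3) from (c) at levels $\ell$ and $\ell+1$. If $z\in O'_{t-1,\ell+1}$ lies in $R_t$, then so does $\sigma(z)$, and hence $z\in O'_{t,\ell+1}$. This is (R2).

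*The next stage.* Suppose that all levels of stage $t$ have been treated, and let $L=L_t$. By (c), $L$ is also the highest nonempty level for $\pi'$. By lemma 5, any two members of $A_{t,L}$ are neighbours, so they have different words. The same holds in $B_{t,L}$. For $u=\alpha(p_t)$ we therefore have

$$A_{t,L}[u]=B_{t,L}[u]=\{p_t\}.$$

By (c), $O'_{t,L}[u]$ is nonempty. So $p_t\in O'_{t,L}$ and $\sigma(p_t)=p_t$ as tuples. The run for $\pi'$ may thus remove $p_t$. If any rows remain, then $O'_{t+1,0}=R_{t+1}$, and (a)–(c) hold at $(t+1,0)$.

Every row is an entry of some $p_t$, so $\sigma$ is the identity. □

**Corollary 1.** *For each pattern of length $k$ there is a $d=2^{2^{O(k)}}$ such that, for every $n$, the permutations of $[n]$ avoiding it act as linearly independent operators on $(\mathbb R^d)^{\otimes n}$.*

*Proof.* A permutation $\pi$ acts by permuting the tensor factors. Its matrix entry at $(\beta,\alpha)$ is 1 if $\beta\circ\pi=\alpha$, and 0 otherwise. Apply theorem 1 to the support of a nontrivial linear combination. The resulting entry of that combination is nonzero. □

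## 5 Identifiability

We first pass from permutations to structures.

**Lemma 7.** *For all $k$ and $r\ge1$ there is a $d$ with the following property. Let $\mathcal T$ be a nonempty set of structures of length $n$ and valency at most $r$, avoiding a pattern of length $k$. Suppose they have the same labels, the same roots, and the same number of dependents at each position. Then there are a $T\in\mathcal T$ and a $d$-colouring $\alpha$ of the nonroots such that no other member of $\mathcal T$ gives every position the same multiset of dependents' colours as $T$ does.*

*Proof.* If all positions are roots, $\mathcal T$ has one member. Otherwise take the nonroots, in order, as rows. As columns, give each position one slot for each of its dependents, keeping the positions in order. Let $F$ consist of all bijections from rows to slots that, for some member of $\mathcal T$, send each row to a slot of its head.

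Each of these is $(c_k+r)$-sparse. To see this, cut the rows into $p$ intervals and the slots into $q$ intervals. Fewer than $q$ positions have their slots divided, and these account for at most $rq$ points. The set of cells met by the other points avoids the pattern, so it has at most $c_k(p+q)$ members.

Theorem 1 gives $\alpha$, $\beta$ and a unique $\pi\in F$, which comes from some $T$. Suppose $T'$ gives the same multisets as $T$. Then the dependents of each position in $T'$ can be matched to its slots so as to respect the colours. This matching is a member of $F$, so it is $\pi$, and $T'=T$. □

**Theorem 2.** *Let $\mathcal C$ be a class of structures of valency at most $r$.*

1. *If $\mathcal C$ avoids a pattern of length $k$, there is a number $D$, depending only on $k$, $r$ and $|\Lambda|$, such that almost every lexicon separates $\mathcal C$ whenever $|\Sigma|\ge D$.*
2. *If $\mathcal C$ is closed and avoids no pattern, then for every finite vocabulary and every lexicon there are two distributions on $\mathcal C$, with disjoint finite supports, that define the same stochastic language.*

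*In particular, a closed class of bounded valency is separated by some lexicon if and only if it avoids a pattern.*

*Proof.* For the second part, lemma 1 gives an $n$ with $|\mathcal C_n|>|\Sigma|^n$. The vectors $\mathbb P_\theta(\cdot\mid T)$ of this length are dependent, and the remark after definition 2 applies.

For the first part, assume $r\ge1$. We begin by constructing one separating lexicon. Take $d$ from lemma 7. Let $Z$ be the set of vectors of nonnegative integers, indexed by $\Lambda\times[d]$, whose entries sum to at most $r$. A polynomial of total degree at most $r$ that vanishes on $Z$ is zero. Indeed, the polynomials $\prod_g\binom{z_g}{m_g}$, for $m\in Z$, form a basis whose matrix of values on $Z$ is unitriangular when $Z$ is ordered by sum.

Let $D=|\Lambda|(d+1)|Z|+1$. Identify some of the words with the triples $(A,j,z)\in\Lambda\times\{0,\dots,d\}\times Z$, and let $*$ be a further word. With $\varepsilon=1/(r|Z|)$, put

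$$\begin{aligned}
\theta_A\big((A,0,z')\mid\top\big)&=\varepsilon,\\
\theta_A\big((A,j,z')\mid(B,i,z)\big)&=\varepsilon\,z_{A,j}\qquad(j\ge1).
\end{aligned}$$

In every conditional distribution, give all the remaining probability to $*$.

Consider a string with $w_i=(A_i,j_i,z^{(i)})$. Its probability under $T$ is zero unless $T$ has labels $A_1,\dots,A_n$ and its roots are exactly the positions with $j_i=0$. In that case

$$\mathbb P_\theta(w\mid T)=\varepsilon^n\prod_{i:\,h(i)\ne0}z^{(h(i))}_{A_i,j_i}.\tag{5}$$

For fixed $A_i$ and $j_i$, this is a monomial of degree at most $r$ in each vector $z^{(1)},\dots,z^{(n)}$. Its exponents record, for each position, the multiset of pairs $(A_i,j_i)$ on its dependents. Distinct monomials of this form are linearly independent as functions on $Z^n$.

Suppose $\sum_{T\in\mathcal C_n}f(T)\mathbb P_\theta(\cdot\mid T)=0$ with $f\ne0$. Choose a structure in the support of $f$. Let $\mathcal T$ consist of all members of the support that have its labels, its roots and its numbers of dependents. Take $T$ and $\alpha$ from lemma 7. Let $A_i$ be the labels of $T$, and put $j_i=0$ at roots and $j_i=\alpha(i)$ elsewhere. Any member of the support that gives the same monomial as $T$ in eq. (5) lies in $\mathcal T$, and so equals $T$. Hence $f(T)=0$, a contradiction. This lexicon therefore separates $\mathcal C$.

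We finish by the usual argument for generic identifiability (see Allman et al., 2009). For each $n$ with $\mathcal C_n$ nonempty, some minor of order $|\mathcal C_n|$ of the matrix $[\mathbb P_\theta(w\mid T)]$ is nonzero at the lexicon just constructed. This minor is a polynomial in $\theta$, so it vanishes only on a null set of lexicons. The union of these null sets over all $n$ is null. □

The exceptional set does not depend on the distribution over structures. Together with lemma 2, this gives the following result.

**Corollary 2.** *Fix $q$, $r$ and $\Lambda$. For almost every lexicon on a sufficiently large vocabulary, any two lexicalised probabilistic MCFGs of dimension at most $q$ and rank at most $r$ that define the same stochastic language with this lexicon define the same distribution on labelled trees.*

There is no restriction here on the number of nonterminals, on which productions are present, or on their probabilities.

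## 6 Algorithm

The learner is given a decidable class $\mathcal C$ of trees of valency at most $r$ that avoids a pattern, for instance $\mathcal D^{q,r}$. It receives $N$ independent strings generated from an unknown $\mu$ on $\mathcal C$. We consider two settings.

In the first, the lexicon is known and the labels are hidden.

In the second, the lexicon is unknown and has the following *plain* form. The vocabulary is $\Lambda\times\Sigma_0$, and the first coordinate of a word is its label. The second coordinate is drawn from a distribution $\nu$ at the root. Elsewhere it is drawn from $\kappa(\cdot\mid a)$, where $a$ is the second coordinate of the head. When there is only one label, every lexicon is plain and no categories are visible.

Under a plain lexicon, trees with different label strings generate disjoint sets of strings. So theorem 2, applied with one label, shows that almost every $(\nu,\kappa)$ separates $\mathcal C$ when $\Sigma_0$ is large enough.

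### 6.1 Estimating the lexicon

The second setting needs some condition on $\mu$. If all sentences have two words and begin with the root, Bayes' rule gives another lexicon under which they all end with it.

**Definition 4.** A distribution on trees satisfies the *two-word condition* if length 2 and some other length have positive probability, and the probability $p$ that a two-word tree begins with its root is not $1/2$.

**Lemma 8.** *For almost every $(\nu,\kappa)$ and every $\mu$ satisfying the two-word condition, the formulas below recover $(\nu,\kappa)$ from the string probabilities at length 2 and at the least other length $m$ of positive probability. They are smooth near the true values.*

*Proof.* Ignore the labels, and let $Q_n$ be the distribution of strings conditional on length $n$. For every $a\in\Sigma_0$ and whatever the tree,

$$Q_n(a^n)=\nu(a)\,\kappa(a\mid a)^{n-1}.$$

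For almost every lexicon these values are positive, and then

$$\kappa(a\mid a)=\left(\frac{Q_m(a^m)}{Q_2(aa)}\right)^{1/(m-2)},\qquad\nu(a)=\frac{Q_2(aa)}{\kappa(a\mid a)}.$$

Put $J(a,b)=\nu(a)\kappa(b\mid a)$, so that $Q_2(ab)=pJ(a,b)+(1-p)J(b,a)$. Fix a word $a_0$, and let $v=\sum_bJ(b,a_0)-\nu(a_0)$. Then

$$\sum_bQ_2(a_0b)-\nu(a_0)=(1-p)v,\qquad\sum_bQ_2(ba_0)-\nu(a_0)=pv.$$

Adding these gives $v$, which is nonzero for almost every lexicon, and dividing then gives $p$. Finally,

$$\kappa(b\mid a)=\frac{p\,Q_2(ab)-(1-p)\,Q_2(ba)}{(2p-1)\,\nu(a)}.\qquad\square$$

### 6.2 Estimating the trees and the grammar

Let $\hat{\mathbb P}$ be the empirical distribution of the sample.

- In the first setting, put $\hat\theta=\theta$. In the second, obtain $\hat\theta$ by applying the formulas of lemma 8 to $\hat{\mathbb P}$, using an arbitrary lexicon if they are undefined.
- For each observed length $n$, choose nonnegative weights $\hat\mu(T)$ on $\mathcal C_n$, with total $\hat{\mathbb P}(\Sigma^n)$, that minimise
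$$\sum_{w\in\Sigma^n}\Big(\hat{\mathbb P}(w)-\sum_{T\in\mathcal C_n}\hat\mu(T)\,\mathbb P_{\hat\theta}(w\mid T)\Big)^2.$$
Here $\mathbb P_{\hat\theta}$ is computed by eq. (1). Give all other trees weight zero.
- If a transparent grammar is wanted, read off the productions and the start symbol from the trees of length at most $(r+1)^{2|\Lambda|}$ that have $\hat\mu(T)>N^{-1/4}$.
- Give these productions probabilities proportional to their expected counts under $\hat\mu$, normalising separately for each left hand side.

## 7 Correctness

**Theorem 3.** *In either setting, let the vocabulary be as large as theorem 2 requires. For almost every lexicon of the relevant form and every distribution $\mu$ on $\mathcal C$, subject in the second setting to the two-word condition, the following hold with probability one.*

1. *$\hat\mu$ converges to $\mu$ in total variation.*
2. *If $\mu$ is generated by a transparent probabilistic MCFG of finite expected length, then for all large $N$ the output grammar is isomorphic to it, and the production probabilities converge to their true values.*

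*Proof.* By Hoeffding's inequality and the Borel–Cantelli lemma, with probability one $\hat{\mathbb P}(w)$ has error $O(N^{-1/3})$ for each $w$. By lemma 8 the same is true of $\hat\theta$.

Lengths of probability zero are never observed. Fix a length $n$ of positive probability, and let $\tilde\mu$ be the restriction of $\mu$ to $\mathcal C_n$, rescaled to have total $\hat{\mathbb P}(\Sigma^n)$. This is a feasible choice in the second step of the algorithm, and its residual has norm $O(N^{-1/3})$. The residual of the minimiser is no larger. The matrix $[\mathbb P_{\hat\theta}(w\mid T)]$ converges to a matrix of full column rank, by theorem 2, so its least singular value is eventually bounded away from zero. Hence for each $T$,

$$\hat\mu(T)-\mu(T)=O(N^{-1/3}).\tag{6}$$

Since $\hat\mu$ and $\mu$ are probability distributions, Scheffé's lemma gives the first claim.

For the second, any production can be reached from the start symbol along a path with no repeated nonterminal. All remaining nonterminals can be expanded by derivations with at most $|\Lambda|$ levels. So each production occurs in a derivation with at most $2|\Lambda|$ levels, and thus in a tree of length at most $(r+1)^{2|\Lambda|}$. There are finitely many trees of such lengths. By eq. (6), the threshold $N^{-1/4}$ eventually selects exactly those of positive probability, and transparency gives the correct productions.

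The mean length under $\hat\mu$ is the mean length in the sample, which converges to the finite mean under $\mu$. Scheffé's lemma, applied to the length-weighted measures, gives $\sum_T|T|\,|\hat\mu(T)-\mu(T)|\to0$. A production occurs at most $|T|$ times in $T$, so all expected counts converge. The probability of a production is its expected count divided by that of its left hand side, so the probabilities converge too. □

## 8 Discussion

In this model, well-nestedness is neither necessary nor sufficient for recovering structure. Corollary 2 covers grammars that are not well-nested. In the other direction, a tree of valency 1 has no two disjoint subtrees and so is always well-nested. There are $n!$ such trees of length $n$ with a given labelling, and no lexicon separates them.

A bound on dimension is sufficient but not necessary. Consider the chains that move rightwards from the root and then leftwards. They form a closed class of exponential growth, so they avoid a pattern by lemma 1. Yet a chain that goes out along the odd positions and returns along the even ones has a position with about $n/2$ spans.

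**Language acquisition** The results replace special anchoring words by ordinary selectional preferences. These need not be strong, since separating lexicons exist arbitrarily close to the one in which all words are independent and uniform, although weaker preferences will require more data. The first setting describes a learner who already knows which words go with which, perhaps from their meanings. The second uses strings alone. There, recovering the nonterminals relies on words showing their categories, whereas recovering the unlabelled trees does not. In both settings what is learned is the distribution over structures, and an individual sentence may remain ambiguous.

**Future work** For fixed valency and labels, our vocabulary bound is doubly exponential in the length of the forbidden pattern. Counting shows only that the vocabulary must be at least the exponential growth rate of the class, and we do not know whether a polynomial in that rate suffices for closed classes. We also have no useful bound on the singular values in theorem 3, and hence none on the sample size. Unbounded valency remains open, as does learning a general lexicon together with hidden labels.

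**Conclusion** A finite vocabulary can carry enough information to determine the distribution of syntactic structures at every sentence length. For closed classes of bounded valency in the bilexical model, this is possible exactly when at least one pattern of word order is forbidden.
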